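# The Extension Complexity of the Merchant Subtour Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Merchant Subtour Problem (MSP), a merchant with a van of capacity $D$ chooses a route through some of $n$ cities and the goods to carry along it. Verweij and Aardal proved that the MSP is $\mathcal{NP}$-hard, and that its constraint matrix is totally unimodular once the route is fixed. The latter result yields an exact linear programming formulation with $O(n^2\,n!)$ inequalities.

We show, without any complexity assumption, that this size is optimal in the worst case up to a constant factor in the exponent. If every ordered pair of cities has unit demand, there is no time limit, and $1\le D\le n^2/5$, then the smallest exact formulation has size $(2+D/n)^{\Theta(n)}$. For the travelling salesman problem the corresponding size is $2^{\Theta(n)}$. Our construction also strengthens the hardness theorem. The MSP is strongly $\mathcal{NP}$-hard with unit demands and zero travel costs and times, and $O(N/\log N)$ cities suffice to encode a stable set problem on $N$ vertices of degree at most three.

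## 1 Introduction

A merchant who trades between cities has two decisions to make: where to drive, and what to carry. Verweij and Aardal [13] introduced this problem as the pricing problem of a pickup and delivery application. They showed that the second decision is a linear program once the first has been made [13, Lemma 2.1]. They also showed that the two together are $\mathcal{NP}$-hard, because they contain the travelling salesman problem (TSP) on the same cities [13, Theorem 2.6].

These results leave a gap. Treating every route separately takes $2^{\Theta(n\log n)}$ linear programs, whereas the TSP is captured by one linear program of size $2^{O(n)}$. This paper closes the gap for linear programming formulations: the MSP needs size $2^{\Theta(n\log n)}$ in the worst case. We also determine how the size depends on the capacity. With unit demands and no time limit, it is single-exponential for $D=O(n)$, and it is already $2^{\Theta(n\log n)}$ for $D=\lfloor n^{1+\varepsilon}\rfloor$ with any fixed $0<\varepsilon<1$.

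### 1.1 Problem Definition

An instance has a complete directed graph $(V,A)$ with self-loops, $n=|V|$ nodes, and a *depot* $s\in V$. Each arc has a non-negative integer travel cost and travel time, both zero on self-loops. The set $K$ of *commodities* consists of ordered pairs of distinct nodes. Commodity $k$ has a demand $d_k\in\mathbb N$ and a profit $p_k\in\mathbb N$ per unit. There is a capacity $D\in\mathbb N$ and a time limit $T\in\mathbb N$.

**Definition 1.1.** A *feasible merchant subtour* consists of a *route* and a *load*. The route is a directed cycle through $s$ with travel time at most $T$. The load is a vector $\boldsymbol z\in\mathbb N^K$ with $\boldsymbol z\le\boldsymbol d$ such that

(i) every commodity with $z_k>0$ is *forward*, meaning that the route visits its source and later its destination, and

(ii) at most $D$ units are carried over any arc of the route.

The depot counts as both the first and the last stop. The objective is to maximise the *revenue* $\boldsymbol p^T\boldsymbol z$ minus the travel cost.

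As in [13], we represent a route by its incidence vector $\boldsymbol x\in\{0,1\}^A$, with $x_{(v,v)}=1$ for unvisited nodes $v$. The *polytope of the instance* is the convex hull of the feasible vectors $(\boldsymbol x,\boldsymbol z)$. It does not depend on the costs or profits. We write $P_{n,D}$ for this polytope when all ordered pairs are commodities of demand one and all travel times are zero.

An instance is *plain* if all demands are one, all travel costs and times are zero, and no commodity involves the depot. The polytope of a plain instance with capacity $D$ and at most $n$ nodes is a face of $P_{n,D}$. To see this, put $x_{(v,v)}=1$ for the missing nodes and $z_k=0$ for the missing commodities.

**Definition 1.2.** An *exact formulation* of a polytope $P$ is a polyhedron that has $P$ as an affine image. Its *size* is its number of inequalities. The least size is the *extension complexity* $\operatorname{xc}(P)$.

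Passing to a face or to an affine image does not increase the extension complexity. We use three further known facts.

- For polytopes $P_i$, we have $\operatorname{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\operatorname{xc}(P_i)+1)$ (Balas [2]).
- Take finitely many points of $P$ and finitely many affine functions that are non-negative on $P$. The matrix of their values is a sum of at most $\operatorname{xc}(P)+1$ non-negative matrices of rank one (Yannakakis [14]).
- The symmetric TSP polytope on $n$ nodes has extension complexity $2^{\Omega(n)}$ (Rothvoss [11]).

We write $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. The incidence vector of a set $H$ is $\chi^H$, and $\log$ has base two.

### 1.2 Related Literature

Mixed integer formulations of the MSP are studied in [13], and those of the closely related backhaul profit maximisation problem by Dong, Bai, Olinick, and Yu [4]. The best lower bound on exact formulations of the MSP that we know to follow from earlier work is the bound $2^{\Omega(n)}$ inherited from the TSP [11]. The TSP cannot give more, because of the dynamic program of Held and Karp [8].

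Fiorini, Massar, Pokutta, Tiwary, and de Wolf [5] proved a bound of $2^{\Omega(N)}$ for the correlation polytope on $N$ bits. For $N$ of order $n\log n$, its dimension exceeds that of $P_{n,D}$. We therefore use the correlation polytope of a sparser graph. Such polytopes are studied by Aboulker, Fiorini, Huynh, Macchia, and Seif [1].

Göös, Jain, and Watson [7] obtained $2^{\Omega(N/\log N)}$ for stable set polytopes of sparse graphs. Here the loss of the logarithm would cancel our entire gain, so Section 3 proves a bound without this loss. It borrows the use of a parity obstruction and of intersecting families from [7], and the form of the rectangle estimate from Razborov [10] and Rothvoss [11].

Storing $\Theta(n\log n)$ bits in a permutation of $n$ objects is an idea used by Socała [12] for channel assignment and by Cygan et al. [3] for subgraph isomorphism. Socała also forces two sets of objects to follow the same permutation. In Section 4 we achieve this through the capacity of the van. The running time bounds in [3, 12] assume the Exponential Time Hypothesis, of which a refutation has been announced [9]. None of our results depends on that hypothesis or on its refutation.

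## 2 Formulations and Complexity

### 2.1 Two Exact Formulations

In this section we record the upper bounds. Both follow by standard methods.

**Proposition 2.1.** *The polytope $P$ of any MSP instance satisfies*
$$\operatorname{xc}(P)=O(n^2\,n!)\qquad\text{and}\qquad \operatorname{xc}(P)\le (T+1)(2+D/n)^{O(n)}.$$

*Proof.* For a fixed route, the capacity, demand and non-negativity constraints on the forward commodities are $O(n^2)$ inequalities with a totally unimodular matrix [13, Lemma 2.1]. They therefore describe the convex hull of the loads on that route. There are at most $n!$ routes, so Balas' theorem gives the first bound.

For the second bound we extend the network of Held and Karp. A state records the set of visited nodes, the current node $v$, the elapsed time, and the amount on board for each destination after unloading at $v$. A transition chooses what to load at $v$ for the unvisited nodes and the depot, and where to drive next, subject to the demands, the capacity and the time limit. Returning to $s$ leads to a common sink, and is allowed only when everything on board is bound for $s$.

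This acyclic network has at most $n^22^n(T+1)\binom{D+n}{n}^2$ arcs, and $\binom{D+n}{n}\le(e(1+D/n))^n$. Its paths from the initial state to the sink are the feasible merchant subtours, and $(\boldsymbol x,\boldsymbol z)$ is an affine function of the incidence vector of the path. Hence its unit flow polytope is an exact formulation. □

### 2.2 The Complexity of the MSP

Our main result matches these bounds.

**Theorem 2.2.** *There are constants $\gamma,\gamma'>0$ such that, for all sufficiently large $n$ and all integers $1\le D\le n^2/5$,*
$$(2+D/n)^{\gamma n}\ \le\ \operatorname{xc}(P_{n,D})\ \le\ (2+D/n)^{\gamma' n}.$$
*In particular, the largest extension complexity of an MSP instance on $n$ nodes is $2^{\Theta(n\log n)}$.*

The range of $D$ is close to the full range of interest, since with unit demands no arc ever carries more than $(n+1)^2/4$ units. The construction behind Theorem 2.2 also gives a stronger form of [13, Theorem 2.6].

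**Theorem 2.3.** *Given a graph $G$ with $N$ vertices and maximum degree three, one can construct in polynomial time a plain instance with $O(N/\log N)$ nodes and with capacity and profits bounded by a polynomial in $N$, together with an integer $C$, such that the optimal revenue is $C$ plus the stability number of $G$. In particular, the MSP is strongly $\mathcal{NP}$-hard on plain instances.*

The remaining sections prove these theorems. Section 3 bounds the extension complexity of a quadratic polytope with $wJ^2$ bits. Section 4 embeds this polytope in the MSP, using $O(J^2)$ nodes for the bits. Section 5 combines the two results and draws a consequence for mixed integer formulations.

## 3 A Lower Bound for a Quadratic Polytope

### 3.1 The Polytope and Its Parity Inequalities

**Definition 3.1.** The graph $\Gamma_{J,w}$ has vertex set $[J]\times[J]\times[w]$. We call a vertex $(j,j',r)$ a *bit* with *classes* $j$ and $j'$. Two distinct bits are adjacent if they have a class in common. The polytope $B_{J,w}$ is the convex hull of the vectors
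$$\big((\xi_c)_{c},\ (\xi_c\xi_{c'})_{c,c'\text{ adjacent}}\big),$$
where $\boldsymbol\xi$ ranges over all 0-1 assignments to the bits.

Let $\Omega$ be the set of bits with $j<j'$. In this section $N=|\Omega|=w\binom J2$. We view $\Omega$ as the edge set of a multigraph on $[J]$, and write $\deg(X)\in\mathbb Z^J$ for the degree vector of $X\subseteq\Omega$.

For $X,Y\subseteq\Omega$ and a vector $\boldsymbol b\in\{-1,\dots,N\}^J$ with odd sum, put
$$M(X,Y,\boldsymbol b)=\|\deg(X\cap Y)-\boldsymbol b\|_2^2-1 .$$
A degree vector has even sum, so $0\le M\le J(N+1)^2$.

Let $X=\{c\in\Omega\mid\xi_c=1\}$. Expanding the squares produces only products of bits with a common class. For fixed $(Y,\boldsymbol b)$, therefore, $M$ is given by an affine function that is non-negative on $B_{J,w}$.

### 3.2 An Estimate for Matrices of Rank One

Draw a partition $\omega=(U_1,U_2,I)$ of $\Omega$ by placing each bit independently in the three parts with probabilities $\frac1{20},\frac1{20},\frac9{10}$. Let $X$ be $I$ together with a uniformly random subset of $U_1$. Independently, let $Y$ be $I$ together with a uniformly random subset of $U_2$.

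For $t\in\{3,5\}$ and a function $F$, define
$$\Phi_t(F)=\mathbb E\,F\big(X,Y,\deg(I)-\chi^H\big),$$
where $H$ is an independent uniformly random $t$-subset of $[J]$. Since $X\cap Y=I$, we have $\Phi_3(M)=2$ and $\Phi_5(M)=4$.

**Lemma 3.1.** *There is a constant $\delta>0$ such that the following holds for all sufficiently large $J$ and all $w\geq1$. If $f(X)$ and $g(Y,\boldsymbol b)$ take values in $[0,1]$, and $fg$ vanishes wherever $M$ does, then*
$$\Phi_3(fg)\le0.47\,\Phi_5(fg)+2^{-\delta N}.$$

*Proof.* Write $\Phi_t$ for $\Phi_t(fg)$. Put
$$\alpha(\omega)=\mathbb E[f(X)\mid\omega],\qquad \beta(\omega,H)=\mathbb E[g(Y,\deg(I)-\chi^H)\mid\omega,H].$$
Then $\Phi_t=\mathbb E[\alpha(\omega)\beta(\omega,H)]$.

We use a second experiment. Choose a uniformly random 3-set $H$, and then a uniformly random bit $c$ from the set $\Omega_H$ of edges with no end in $H$. This set has size $N'=w\binom{J-3}2\ge N/2$. Partition $\Omega\setminus\{c\}$ into $(U_1',U_2',I')$ and draw $X',Y'$ as above. Put $\boldsymbol b=\deg(I')-\chi^H$. Averaging over $X'$ and $Y'$ only, define
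$$\alpha_0=\mathbb Ef(X'),\quad\alpha_1=\mathbb Ef(X'\cup\{c\}),\quad
\beta_0=\mathbb Eg(Y',\boldsymbol b),\quad\beta_1=\mathbb Eg(Y'\cup\{c\},\boldsymbol b).$$
We bound the quantity
$$\Psi=\mathbb E\big[\min(\alpha_0,\alpha_1)\min(\beta_0,\beta_1)\big]$$
from both sides.

*Upper bound.* Let $W$ consist of $H$ and the two ends of $c$. Then $W$ is a uniformly random 5-set, and $c$ is uniform among the $10w$ edges inside $W$. Extend the partition to a partition $\omega$ of $\Omega$ by placing $c$ in $I$. Then $\boldsymbol b=\deg(I)-\chi^W$, so $\alpha_1=\alpha(\omega)$ and $\beta_1=\beta(\omega,W)$.

Given $(\omega,W)$, call an edge $c\in I$ inside $W$ *live* if its values $\alpha_0$ and $\beta_0$ are both positive. Only live edges contribute to $\Psi$. As a given edge lies in $I$ with probability $9/10$,
$$\Psi\le\frac{10}{9}\,\mathbb E\Big[\alpha(\omega)\beta(\omega,W)\,\frac{\text{number of live edges}}{10w}\Big].$$

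Suppose that two live edges $c,c'$ have no common end. Positivity of $\alpha_0$ for $c$ and of $\beta_0$ for $c'$ gives sets $X,Y$ with
$$f(X)g(Y,\boldsymbol b)>0\qquad\text{and}\qquad X\cap Y=I\setminus\{c,c'\}.$$
But then $\deg(X\cap Y)-\boldsymbol b$ is a unit vector, so $M(X,Y,\boldsymbol b)=0$. This is a contradiction.

A pairwise intersecting family of 2-subsets of a 5-set has at most four members. Hence there are at most $4w$ live edges, and
$$\Psi\le\tfrac49\Phi_5. \tag{1}$$

*Lower bound.* Put $\bar\alpha=(\alpha_0+\alpha_1)/2$. We have
$$\begin{aligned}
\min(\alpha_0,\alpha_1)\min(\beta_0,\beta_1)&\ge\alpha_0\beta_0-|\alpha_0-\alpha_1|\beta_0-\alpha_0|\beta_0-\beta_1|\\
&\ge\bar\alpha\beta_0-\tfrac32|\alpha_0-\alpha_1|\beta_0-\alpha_0|\beta_0-\beta_1|.
\end{aligned}\tag{2}$$
This time extend the partition by placing $c$ in $U_1$. Then $\bar\alpha=\alpha(\omega)$ and $\beta_0=\beta(\omega,H)$. The Chernoff bound for $|U_1\cap\Omega_H|$ gives
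$$\mathbb E[\bar\alpha\beta_0]=\mathbb E\Big[\alpha(\omega)\beta(\omega,H)\frac{20\,|U_1\cap\Omega_H|}{N'}\Big]\ge0.99\,\Phi_3-2^{-\Omega(N)}. \tag{3}$$
In the same way, with a superscript to indicate the chosen bit,
$$\mathbb E\big[|\alpha_0-\alpha_1|\beta_0\big]=\frac{20}{N'}\,\mathbb E\Big[\beta(\omega,H)\sum_{c\in U_1\cap\Omega_H}|\alpha_0^c-\alpha_1^c|\Big]. \tag{4}$$

Define $\eta>0$ by $20\sqrt{8\eta}=0.01$. Fix $\omega$ and $H$, and write $\alpha=\alpha(\omega)$. If $\alpha<e^{-\eta N'}$, then each term of the sum in (4) is at most $2e^{-\eta N'}$.

Otherwise, consider the distribution on subsets of $U_1$ with density $f(I\cup\cdot)/\alpha$ relative to the uniform distribution. Its relative entropy is at most $\ln(1/\alpha)\le\eta N'$, and it selects $c$ with probability $\alpha_1^c/(2\alpha)$. Subadditivity of entropy and Pinsker's inequality give
$$\sum_{c\in U_1}\frac{(\alpha_0^c-\alpha_1^c)^2}{8\alpha^2}\le\eta N'.$$
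By the Cauchy–Schwarz inequality, the sum in (4) is then at most $\alpha N'\sqrt{8\eta}$.

Thus (4) is at most $0.01\,\Phi_3+40e^{-\eta N'}$. Placing $c$ in $U_2$ instead gives the same bound for $\mathbb E[\alpha_0|\beta_0-\beta_1|]$, because $\boldsymbol b$ is fixed once $\omega$ and $H$ are.

Together with (2) and (3), this yields $\Psi\ge0.965\,\Phi_3-2^{-\Omega(N)}$. The lemma follows from (1), since $\frac49/0.965<0.47$. □

**Theorem 3.2.** *For all sufficiently large $J$ and all $w\ge1$, we have $\operatorname{xc}(B_{J,w})\ge2^{\Omega(wJ^2)}$, with an absolute implied constant.*

*Proof.* By Yannakakis' theorem, $M$ is a sum of at most $\operatorname{xc}(B_{J,w})+1$ non-negative terms of rank one. Each term is at most $M$, so it equals $J(N+1)^2fg$ for some $f,g$ as in Lemma 3.1. Summing the lemma over the terms gives
$$2\le0.47\cdot4+(\operatorname{xc}(B_{J,w})+1)\,J(N+1)^2\,2^{-\delta N}.$$
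Since $N=w\binom J2$, the theorem follows. □

## 4 An Embedding in the MSP

In this section we obtain $B_{J,w}$ from the optimal solutions of a plain instance. We pass through an intermediate structure in which many short permutations interact.

### 4.1 Rack Systems

**Definition 4.1.** A *rack system* has integers $Q\ge L\ge2$ and disjoint *racks* $\rho=1,\dots,R$, each a set of $L$ *tokens*. Rack $\rho$ has a step $\sigma_\rho\in\{1,L\}$. It is *fine* if $\sigma_\rho=1$ and *coarse* otherwise. On each *side* $h\in\{1,2\}$ it has a label, called its *sheet*, and an integer offset $a^h_\rho$ with $1\le a^h_\rho\le Q-\sigma_\rho(L-1)$.

An *arrangement* gives the tokens of every rack distinct *positions* $i(u)\in\{0,\dots,L-1\}$. The *slot* of a token $u$ of rack $\rho$ on side $h$ is
$$\lambda_h(u)=a^h_\rho+\sigma_\rho\, i(u)\in[Q].$$

Let $F_h$ be the set of pairs $(u,v)$ such that $u$ lies in a coarse rack, $v$ lies in a fine rack, and the two racks have the same sheet on side $h$. The *meeting vector* of an arrangement has a 0-1 coordinate $\zeta^h_{uv}$ for each $h$ and $(u,v)\in F_h$. This coordinate is one exactly when $\lambda_h(u)=\lambda_h(v)$. The set of slots of a rack does not depend on the arrangement, so all meeting vectors have the same number $\Lambda$ of ones.

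Let $m=RL$, and let $\Delta$ be the largest number of tokens with a common sheet on one side. Put $D_0=9Qm+\Delta^2$, and fix any capacity $D\ge D_0$.

### 4.2 The Instance

Every token $u$ has a *middle node* $u^0$ and two *side nodes* $u^1,u^2$. The order of the middle nodes will specify an arrangement, and the profits will draw each side node to the slot of its token.

The other nodes, apart from the depot, form a sequence called the *frame*:
$$\text{head},\ o^1,\ W^1_1,\dots,W^1_{Q-1},\ \bar o^1,\ W^0,\ o^2,\ W^2_1,\dots,W^2_{Q-1},\ \bar o^2,\ \text{sinks},\ \text{tail}.$$
The head and the tail have $\lceil\sqrt D\rceil$ nodes each, there are $m$ sinks, and $o^h,\bar o^h$ are single nodes. Each *wall* $W$ consists of $\lceil\sqrt{D_0}\rceil$ entry nodes, then a core, then $\lceil\sqrt{D_0}\rceil$ exit nodes. The core of $W^h_k$ is one node $e^h_k$, called a *marker*. The core of $W^0$ is a sequence $g_0,\dots,g_R$. The total number of nodes is
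$$2\sqrt D+O(m+Q\sqrt{D_0}). \tag{5}$$

The following commodities are called *mandatory*:

- (M1) one from each frame node to the next;
- (M2) for each token $u$ of rack $\rho$, the pairs $(g_{\rho-1},u^0)$, $(u^0,g_\rho)$, and $(o^h,u^h)$, $(u^h,\bar o^h)$ for $h=1,2$;
- (M3) one from each marker to each sink;
- (M4) $D-D_0$ distinct pairs from the head to the tail;
- (M5) in each wall, a set of pairs from entry nodes to exit nodes, called its *ballast*, to be chosen in Lemma 4.1.

A route is *regular* if all mandatory commodities are forward. Such a route visits every node and traverses the frame in order. This notion does not depend on the choice of ballast.

To define the remaining profits we use *tolls*. These are dual prices for the capacity constraints and are not part of the instance. Put $S=2(|F_1|+|F_2|+1)$. The arc leaving a marker has toll $S$, the arc leaving a middle node of rack $\rho$ has toll $S\sigma_\rho$, and all other arcs have toll zero. Let $y(v)$ be the total toll paid before reaching $v$.

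A regular route determines an arrangement, through the order of the middle nodes in each rack. Let $j_h(u)\in[Q]$ be one plus the number of markers of side $h$ that precede $u^h$. With $Y_\rho=S(Q-1)+SL\sum_{\rho'<\rho}\sigma_{\rho'}$, a token $u$ of rack $\rho$ satisfies
$$y(u^1)=S(j_1(u)-1),\qquad y(u^0)=Y_\rho+S\sigma_\rho i(u),\qquad y(u^2)=Y_{R+1}+S(j_2(u)-1). \tag{6}$$
The values of $y$ on the frame, and the total toll $\Theta$, are the same for all regular routes.

Put $\epsilon_1=1$ and $\epsilon_2=-1$. For $j\in[Q]$ define the integers
$$\varphi^h_\rho(j)=\sum_{i=0}^{L-1}\big(\epsilon_h(j-a^h_\rho-\sigma_\rho i)\big)^+,\qquad
\psi^h_\rho(j)=S\Big(\sum_{k=1}^{Q-1}|j-k|-\varphi^h_\rho(j)+\frac{\epsilon_h(j-a^h_\rho)}2\Big).$$
Let $M_0=1+\Theta+\max_{h,\rho,k}|\psi^h_\rho(k+1)-\psi^h_\rho(k)|$.

The table lists the other commodities. In its first five rows, $u$ and $v$ are distinct tokens of one rack $\rho$, and $k\in[Q-1]$.

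| Type | Commodity | Profit |
|---|---|---|
| marker | $(u^h,e^h_k)$ | $M_0$ |
| marker | $(e^h_k,u^h)$ | $M_0+\psi^h_\rho(k+1)-\psi^h_\rho(k)$ |
| rack | $(u^0,v^0)$ | $M_0$ |
| cross | $(u^1,v^0)$ | $Y_\rho+S(1-a^1_\rho)$ |
| cross | $(v^0,u^2)$ | $Y_{R+1}-Y_\rho+S(a^2_\rho-1)$ |
| meeting | $(u^h,v^h)$ for $(u,v)\in F_h$ | $1$ |

Each mandatory commodity has profit $1+\Theta$ plus the sum of the profits of all commodities in the table. All demands are one, and all travel costs and times are zero. No ordered pair is used twice, and the profits are non-negative integers bounded by a polynomial in $m$ and $Q$.

### 4.3 The Optimal Solutions

The *reduced profit* of a forward commodity $k=(u,v)$ is $\bar p_k=p_k-y(v)+y(u)$. It is positive for all forward mandatory, marker and rack commodities. By (6), on a regular route the cross commodity between $u^h$ and $v^0$ has reduced profit
$$S\epsilon_h\big(j_h(u)-\lambda_h(v)\big). \tag{7}$$

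For each arrangement we define a *standard solution*. Its route follows the frame and visits the middle nodes of rack $\rho$ between $g_{\rho-1}$ and $g_\rho$, in order of position. It visits the nodes $u^h$ with $\lambda_h(u)=j$ immediately before $W^h_j$, or immediately before $\bar o^h$ if $j=Q$. These nodes are sorted by sheet, with coarse tokens before fine tokens within a sheet. The load consists of all forward commodities with positive reduced profit.

**Lemma 4.1.** *The ballast can be chosen so that every standard solution is feasible and carries exactly $D$ units on every arc with positive toll.*

*Proof.* First leave out the ballast. An arc carries at most one commodity of type (M1) and at most $D-D_0$ of type (M4). A shipped meeting commodity stays among the consecutive nodes of one slot and one sheet, so an arc carries at most $\Delta^2$ of these. The other commodities number
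$$6m+6(Q-1)m+3(L-1)m<9Qm.$$
Hence no arc carries more than $D$ units.

Now follow the amount on board through a wall. It does not change at entry or exit nodes. A marker unloads at most $m+1$ units and, by (M1) and (M3), loads at least $m+1$. So within $W^h_k$ the amount is largest on the arc with positive toll.

In $W^0$ the amount rises by $L$ at $g_0$, falls by $L$ at $g_R$, and does not change at the other nodes $g_\rho$. Consider a middle node at position $i$. It unloads one mandatory commodity, $i$ rack commodities and, by (7), $L-1-i$ cross commodities. It loads one mandatory commodity, $L-1-i$ rack commodities and $i$ cross commodities. So the amount does not change there either. All arcs with positive toll in $W^0$ therefore carry the same amount, which is the largest in that wall.

Each wall $W$ thus has a peak amount $D_W$, attained on all its arcs with positive toll, and $D-D_0\le D_W\le D$. This number does not depend on the arrangement. Indeed, no meeting commodity is carried through a wall, and the other commodities and their profits are invariant under permuting the tokens of a rack.

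Give $W$ any $D-D_W\le D_0$ pairs from entry nodes to exit nodes as ballast. These fill its arcs with positive toll, overload no arc, and are not carried outside $W$. □

**Lemma 4.2.** *Every standard solution is optimal. The restrictions of the optimal loads to the meeting commodities are exactly the meeting vectors.*

*Proof.* A standard solution ships all mandatory commodities. One mandatory profit exceeds all other profits together, so every optimal route is regular.

For any feasible load on a regular route,
$$\boldsymbol p^T\boldsymbol z=\sum_{k\text{ forward}}\bar p_kz_k+\sum_{\text{arcs}}(\text{toll})\cdot(\text{amount carried})\ \le\ \sum_{k\text{ forward}}\bar p_k^{\,+}+D\Theta. \tag{8}$$
Equality requires that all forward commodities with $\bar p_k>0$ are shipped and that none with $\bar p_k<0$ is. By Lemma 4.1, standard solutions attain equality.

We evaluate the right-hand side of (8). Here "constant" means independent of the regular route.

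Commodities between frame nodes contribute a constant. So do the two commodities of type (M2) at a node $v$, because $y(v)$ cancels in their sum. The rack commodities contribute a constant, because each pair of positions in a rack gives one forward commodity, whose reduced profit depends only on these positions.

Fix a token $u$ of rack $\rho$ and a side $h$, and write $j=j_h(u)$. The marker commodities at $u^h$ contribute
$$(Q-1)M_0-S\sum_{k=1}^{Q-1}|j-k|+\psi^h_\rho(j)-\psi^h_\rho(1).$$
The other tokens of the rack occupy all its positions except $i(u)$. So by (7) the cross commodities at $u^h$ contribute
$$S\varphi^h_\rho(j)-S\big(\epsilon_h(j-\lambda_h(u))\big)^+ .$$
Use the definition of $\psi^h_\rho$, the equation $j-a^h_\rho=j-\lambda_h(u)+\sigma_\rho i(u)$, and the identity $t/2-t^+=-|t|/2$. The sum of the two contributions is then a constant plus
$$\frac S2\,\epsilon_h\sigma_\rho i(u)-\frac S2\,|j-\lambda_h(u)|.$$
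The first term cancels when we add the two sides.

Finally, a forward meeting commodity $(u^h,v^h)$ has reduced profit one if $j_h(u)=j_h(v)$, and negative reduced profit otherwise. Let $\mu$ be the number of the first kind. For a constant $C_0$, the right-hand side of (8) equals
$$C_0-\frac S2\sum_{u,h}|j_h(u)-\lambda_h(u)|+\mu. \tag{9}$$

A standard solution has revenue $C_0+\Lambda$ and ships the meeting vector of its arrangement. If $j_h(u)\ne\lambda_h(u)$ for some $u$ and $h$, then (9) is less than $C_0$, since $\mu<S/2$. Otherwise $\mu\le\Lambda$. Hence the optimum is $C_0+\Lambda$.

Every optimal solution therefore has $j_h=\lambda_h$, has $\mu=\Lambda$, and attains equality in (8). So among the meeting commodities it ships precisely those with $\lambda_h(u)=\lambda_h(v)$. □

### 4.4 Storing Bits in Racks

Let $q=2^w$, $L=q^2$ and $\ell=L/2$. Identify the tokens of each rack with the points of the plane $\mathbb F_q^2$, and the elements of $\mathbb F_q$ with strings of $w$ bits.

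Call the positions $0,\dots,\ell-1$ *active*. Give each active position $i$ a slope $s_i\in\mathbb F_q$, using every slope $q/2$ times. If token $(u_1,u_2)$ is at active position $i$, the *value* of that position is $u_1+s_iu_2$. The next lemma plays the role of Lemma 2 in [12].

**Lemma 4.3.** *Any prescribed values of the active positions of a rack are attained by some arrangement.*

*Proof.* The tokens that give a position its prescribed value form a line of $q$ points. Any $k$ active positions include $t=\lceil2k/q\rceil\le q$ positions with distinct slopes. Lines with distinct slopes meet in one point, so these lines cover at least $tq-\binom t2\ge tq/2\ge k$ tokens. By Hall's theorem the active positions can be given suitable distinct tokens. The remaining tokens fill the other positions. □

**Theorem 4.4.** *There is a constant $\kappa\ge2$ with the following property. Let $w\geq1$, let $J$ be a positive multiple of $2^{8w}$, and let $D\ge13\cdot2^{8w}J^2$. Then there is a plain instance with capacity $D$ and at most $\kappa J^2+2\sqrt D$ nodes, and a linear map that takes its set of optimal loads onto the vertex set of $B_{J,w}$.*

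*The map has 0-1 coefficients and reads only commodities of profit one. The profits are bounded by a polynomial in $D$. The instance, the map and the optimal revenue can be computed in time polynomial in $D$.*

*Proof.* Put $Q=L^2+L$. Identify the $J$ classes with the triples $(\tau,\alpha,\beta)$, where $\tau\in[J/\ell^2]$ and $0\le\alpha,\beta<\ell$. We say that this class has sheet $\tau$ and slot $L+\alpha+L\beta$. The $w$ bits $(j,j',\cdot)$ form the *word* $(j,j')$, with first class $j$ and second class $j'$.

For each $(\tau,\beta)$, each $(\tau',\beta')$ and each integer $\theta$ with $|\theta|<\ell$, create a fine rack. Its sheets on sides 1 and 2 are $\tau$ and $\tau'$, and its offsets are $L+L\beta$ and $L+L\beta'+\theta$. Store the word with classes $(\tau,\alpha,\beta)$ and $(\tau',\alpha',\beta')$ at position $\alpha$ of the corresponding rack with $\theta=\alpha'-\alpha$. On side $h$, this position has the sheet and the slot of the $h$-th class of the word.

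For each $(\tau,\alpha)$, create $2J$ coarse racks with sheet $\tau$ and offset $L+\alpha$ on both sides. Position $\beta<\ell$ of such a rack has the sheet and the slot of class $(\tau,\alpha,\beta)$ on both sides. Each class $j$ thus owns $2J$ active coarse positions. Assign them to hold one *copy* of each word $(j,j')$ and one copy of each word $(j',j)$.

All slots lie in $[Q]$. There are at most $4J^2$ fine tokens and exactly $4J^2$ coarse tokens, so $m\le8J^2$. On either side all sheets have the same number of tokens, so $\Delta=m\ell^2/J\le2JL^2$. As $L\ge4$ and $L^4=2^{8w}$,
$$D_0\le144J^2L^2+4J^2L^4\le13J^2L^4\le D.$$
Also $Q\sqrt{D_0}\le8JL^4\le8J^2$. By (5), the instance of Section 4.2 has the required number of nodes.

Take a coarse position owned by class $j$ and a word whose $h$-th class is $j$. On side $h$ their racks have the same sheet and share the slot of $j$. They share no other slot on that side, because the slots of the coarse rack are $L$ apart and those of the fine rack are $L$ consecutive integers. For tokens $u,v$ of these two racks, therefore, $\zeta^h_{uv}=1$ exactly when $u$ is at the given coarse position and $v$ is at the position of the word. Consequently:

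(∗) The indicator of any condition on the values of these two positions is a sum of coordinates of the meeting vector.

For every copy and its word, apply (∗) to the condition that their values differ. Delete the meeting commodities that occur in these sums. By Lemma 4.3, every assignment to the words extends to an arrangement in which all copies are correct. The optimal revenue is therefore unchanged. By Lemma 4.2, the optimal loads now yield exactly the meeting vectors of the arrangements with correct copies.

Two adjacent bits $c,c'$ have a common class $j$. Apply (∗) to a copy at $j$ of the word of $c$, and to the word of $c'$. This expresses $\xi_c\xi_{c'}$ as a sum of coordinates of the load, where deleted coordinates count as zero. Each $\xi_c$ is expressed in the same way. These sums define the required map.

All steps take polynomial time. The optimal revenue is found by evaluating one standard solution before the deletions. □

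## 5 Proofs of the Main Theorems

### 5.1 The Size of Exact Formulations

*Proof of Theorem 2.2.* The upper bounds are given by Proposition 2.1. For the lower bound, put $r=D/n\le n/5$.

Suppose that $r<2^{32}$. The face of $P_{n,D}$ on which all self-loop variables vanish maps onto the symmetric TSP polytope. Rothvoss' theorem gives $\operatorname{xc}(P_{n,D})\ge2^{\Omega(n)}=(2+r)^{\Omega(n)}$.

Otherwise put $w=\lfloor(\log r)/32\rfloor\ge1$, so that $2^{8w}\le r^{1/4}\le n^{1/4}$. Let $J$ be the largest multiple of $2^{8w}$ with $\kappa J^2\le n/10$. For large $n$ we have $J^2=\Theta(n)$. Moreover,
$$13\cdot2^{8w}J^2\le nr^{1/4}\le D,\qquad \kappa J^2+2\sqrt D\le\frac n{10}+\frac{2n}{\sqrt5}<n.$$
So Theorem 4.4 applies, and the polytope of its instance is a face of $P_{n,D}$. The convex hull of the optimal solutions is a face of that face, and it maps onto $B_{J,w}$. By Theorem 3.2,
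$$\operatorname{xc}(P_{n,D})\ge2^{\Omega(wJ^2)}=(2+r)^{\Omega(n)}.$$
Taking $D=\lfloor n^2/5\rfloor$ proves the last statement. □

### 5.2 The Reduction from Stable Set

*Proof of Theorem 2.3.* We may assume that $N$ is large. Put $w=\lfloor(\log N)/32\rfloor$, and let $J$ be the least positive multiple of $2^{8w}$ with $J^2\ge26N/w$. Then $J^2=O(N/\log N)$, and $\nu=\lceil N/J^2\rceil$ satisfies $13\nu\le w$.

Let $G'$ arise from $G$ by replacing every edge by a path of length three. Each replacement raises the stability number by exactly one. We show that $G'$ is a subgraph of $\Gamma_{J,w}$.

Assign the vertices of $G$ to distinct bits, at most $\nu$ in each word. Write $j(u)$ for the first class of the bit of $u$. For each class $j$, at most $3J\nu$ edges have an end $u$ with $j(u)=j$.

Next, give every edge a class $t$, so that for each pair $(j,t)$ at most $6\nu$ edges with such an end receive $t$. This can be done greedily, since each end of a new edge excludes fewer than $J/2$ classes. For an edge $uv$ with class $t$, place the two inner vertices of its path in the words $(j(u),t)$ and $(j(v),t)$. Consecutive vertices of each path then share a class. Each word receives at most $13\nu\le w$ vertices in total, so they can be given distinct bits.

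The stability number of $G'$ is the maximum of
$$\sum_{c\in V(G')}\xi_c-\sum_{cc'\in E(G')}\xi_c\xi_{c'},$$
which is a linear function on $B_{J,w}$.

Apply Theorem 4.4 with $D=13\cdot2^{8w}J^2$. The instance has $O(J^2)$ nodes. Composing the above function with the linear map gives a function $\boldsymbol\pi^T\boldsymbol z$. Its coefficients are polynomially bounded integers, supported on commodities of profit one.

Replace $\boldsymbol p$ by $(1+\|\boldsymbol\pi\|_1)\boldsymbol p+\boldsymbol\pi$. The new profits are non-negative. Since loads are 0-1 vectors, an optimal solution now maximises $\boldsymbol\pi^T\boldsymbol z$ among the former optimal solutions. If $p^*$ is the former optimal revenue, the theorem holds with $C=(1+\|\boldsymbol\pi\|_1)p^*+|E(G)|$.

Computing the stability number of a graph of maximum degree three is $\mathcal{NP}$-hard [6], which gives the last statement. □

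### 5.3 The Number of Binary Variables

Verweij and Aardal showed that integrality need only be imposed on the $n^2$ route variables of their model [13, Theorem 2.3]. We conclude by determining how far this number can be reduced. A *mixed 0-1 formulation* of $P$ is a linear system, with some variables required to be binary, whose solutions project to a set with convex hull $P$.

**Corollary 5.1.** *The polytope of every MSP instance has a mixed 0-1 formulation with $2^{O(n)}$ inequalities and $n\lceil\log n\rceil$ binary variables. For $D=\lfloor n^2/5\rfloor$, every mixed 0-1 formulation of $P_{n,D}$ with $n^{o(n)}$ inequalities has $\Omega(n\log n)$ binary variables.*

*Proof.* Impose the degree, subtour elimination and time constraints of [13] on $\boldsymbol x\ge\boldsymbol0$. Route each commodity by an arc flow of value $z_k$, with $0\le z_k\le d_k$. This flow may leave the depot only if the depot is its source, and enter it only if the depot is its destination. Bound the total flow on each arc $a$ by $Dx_a$.

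Number the nodes in binary. For every node $u$ and digit $i$, introduce a binary variable equal to the sum of $x_{(u,v)}$ over all $v$ whose $i$-th digit is one. Since $\sum_vx_{(u,v)}=1$, these variables force $\boldsymbol x$ to be integral. Total unimodularity of the loading problem then gives the first statement.

Conversely, take a formulation with $k$ binary variables and $r$ inequalities. Fixing the binary variables in all possible ways gives at most $2^k$ polytopes, each of extension complexity at most $r$, whose union has convex hull $P_{n,D}$. Balas' theorem yields $2^k(r+1)\ge\operatorname{xc}(P_{n,D})$, and Theorem 2.2 gives the second statement. □

Our size bounds concern formulations that are exact for all objective functions. They do not bound the running time of arbitrary algorithms, and we have not determined the best constants in the exponents.
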